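# COMPLEXITY OF CENTERING FROM A POORLY CENTERED POINT WITH EXPONENTIAL KERNEL FUNCTIONS FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual iteration bounds for kernel-based interior-point algorithms assume a well-centered starting point. We count the inner iterations needed when $\mu$ is comparable to the mean of the $n$ products $x_is_i$, but the smallest product may be as low as $\omega^2\mu$. We treat a class of kernel functions with an exponential singularity, including the integral kernel of Li and Qian. For these the standard analysis gives a bound exponential in $1/\omega$. For sufficiently small $\omega\le n^{-4}$ and thresholds $1\le\tau=O(n)$, we show that the worst case is $\Theta(\sqrt n/\omega)$ with the default step size. It is $\Theta(1/(\omega\log(1/\omega)))$ with an exact line search safeguarded against a blow-up of the duality gap. The last lower bound needs no safeguard, so exact line search is exponential in the bit length of the starting point on a fixed problem with four variables. An explicit step size reduces the worst case to $\Theta(n\log(1/\omega))$, and no choice of step sizes reduces it below $\lfloor n/4\rfloor$.

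## 1. Introduction

The primal-dual algorithms that followed Karmarkar's work [4] were first built on the logarithmic barrier. Peng, Roos and Terlaky [7] improved the bound for large-update methods by using steeper kernel functions, such as

$$\psi_p(t)=\frac{t^2-1}{2}+\frac{t^{1-p}-1}{p-1},\qquad p>1. \tag{1}$$

Bai, El Ghami and Roos [1] gave a common analysis of all eligible kernel functions. One of their examples is the case $p=1$ of the family

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t e^{p(1/\xi-1)}\,d\xi,\qquad p\ge1, \tag{2}$$

studied in [2]. With $p$ of order $\log n$, both families give the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$. Li and Qian [6] put a linear factor in the integrand and showed that

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t(2-\xi)\,e^{1/\xi-1}\,d\xi \tag{3}$$

is eligible as well.

These analyses begin on or near the central path. This can be arranged by embedding the problem in a larger one, but a user may already have a strictly feasible point, for instance from a related problem. How long does the algorithm take to center such a point?

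The question is especially pressing for (3), because of its essential singularity at $0$. The method of [1, 6] bounds an inner loop by $O(\sqrt{\Psi_0}\log^2\Psi_0)$, where $\Psi_0$ is the initial value of the barrier function. A single product $x_is_i=\omega^2\mu$ makes $\Psi_0$ at least of order $\omega^2e^{1/\omega}$. The bound is then doubly exponential in the bit length of the point.

We determine the true worst case for three step sizes, for a class of kernels that contains (3). We assume that $\mu$ is comparable to $x^Ts/n$, that $1\le\tau=O(n)$, and that $\omega\le n^{-4}$ is sufficiently small.

| Step size | Worst-case number of inner iterations |
|---|---|
| Default step of [1, 6] | $\Theta(\sqrt n/\omega)$ |
| Safeguarded exact line search | $\Theta\big(1/(\omega\log(1/\omega))\big)$ |
| Normalized step of Section 2.2 | $\Theta(n\log(1/\omega))$ |
| Any choice of step sizes | at least $\lfloor n/4\rfloor$ |

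The lower bound in the second row also holds for plain exact line search. We further show that the default step for (1) with $p=\log n$ needs only $O(\sqrt n\log n\log(1/\omega))$ iterations. Thus the families (1) and (2), which the usual theory ranks equally, are separated by a factor of almost $\sqrt n$ at $\omega=n^{-2}$. No choice of parameter or step sizes for (2) removes this gap.

The closest earlier work concerns Newton directions. Jansen, Roos, Terlaky and Vial [3] center such a point in $O(\sqrt n\log(n/\omega))$ steps by following moving targets, and Yıldırım and Wright [9] analyze warm starts after a change of data. Our results concern kernel directions aimed at a fixed $\mu$-center, for which we know of no earlier sharp bounds in terms of $\omega$. The normalized step and its analysis adapt the potential reduction argument of Kojima, Mizuno and Yoshise [5]. The line search example is related in spirit to the zigzagging of steepest descent on nonsmooth functions described by Wolfe [8].

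Section 2 describes the algorithm and the step sizes. Section 3 defines the class of kernels and gives its properties. Section 4 proves the bounds, and Section 5 lists what remains open.

## 2. The algorithm and its starting point

### 2.1. Central path and search directions

Consider

$$(LP)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Operations on vectors are componentwise. For a strictly feasible $(x,y,s)$ and $\mu>0$, put $v=\sqrt{xs/\mu}$. The point is the $\mu$-center exactly when every $v_i$ equals $1$. Given a kernel function $\psi$, we write

$$g=-\psi',\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad G=\|\nabla\Psi(v)\|,\qquad \delta=G/2 .$$

The search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=\frac{g(v)}{v}. \tag{4}$$

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal. If $v_+$ denotes the value of $v$ after a step of size $\alpha>0$, then

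$$d_x+d_s=g(v),\qquad \|d_x\|^2+\|d_s\|^2=G^2,\qquad v_+^2=(v+\alpha d_x)(v+\alpha d_s). \tag{5}$$

A step is *feasible* if the new point is strictly feasible. This holds whenever $\alpha G<v_{\min}:=\min_iv_i$.

### 2.2. The inner loop and the step sizes

The generic algorithm of [1, 6] alternates between reducing $\mu$ and running an inner loop. The inner loop keeps $\mu$ fixed and takes feasible steps along (4) until $\Psi(v)\le\tau$. Only the first inner loop depends on the quality of the starting point, and it is the one we study.

Throughout, $K\ge1$ is fixed, $n\ge4$, $1\le\tau\le Kn$ and $0<\omega\le1/10$.

**Definition 2.1.** A strictly feasible point together with a value of $\mu$ is an *$\omega$-start* if $v_{\min}\ge\omega$ and $n/2\le\|v\|^2\le Kn$.

The second condition says that $\mu$ is comparable to $x^Ts/n$. We measure the large coordinates of $v$ by

$$\Gamma(v)=\sum_{i=1}^n\max\{v_i-1,0\}^2\le\|v\|^2 .$$

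Let $\rho$ be the inverse of $g/2$ on $(0,1]$, and let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$. We consider four step sizes.

- **(D)** The *default step* is $\alpha=1/\psi''(\rho(2\delta))$.
- **(E)** *Exact line search* minimizes $\Psi(v_+)$ over all feasible steps.
- **(S)** *Safeguarded exact line search* minimizes $\Psi(v_+)$ over the feasible steps with $\Gamma(v_+)\le Kn$. Every step excluded by this condition would leave a duality gap above $Kn\mu$.
- **(N)** The *normalized step* is $\alpha=\beta\min\{v_{\min},1/2\}/G$, where the constant $\beta$ is given in (13).

## 3. Kernel functions of exponential type

### 3.1. Definitions and examples

**Definition 3.1** ([1]). A function $\psi\in C^3(0,\infty)$ is a *kernel function* if $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi(t)\to\infty$ both as $t\to0$ and as $t\to\infty$. It is *eligible* if, in addition,

$$t\psi''+\psi'>0\ \ (t<1),\qquad t\psi''-\psi'>0\ \ (t>1),\qquad \psi'''<0,\qquad 2(\psi'')^2-\psi'\psi'''>0\ \ (t<1).$$

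**Definition 3.2.** An eligible kernel function is of *exponential type* if $\psi''\ge1$ and there are constants $0<a_1\le a_2$ such that

$$a_1\,g(t)\le t^2\psi''(t)\le a_2\,g(t),\qquad 0<t\le1/2. \tag{6}$$

For the kernel (3), put $E=e^{1/t-1}$. Then

$$g(t)=(2-t)E-t,\qquad t^2\psi''(t)=t^2+(t^2-t+2)E.$$

Hence $\psi''\ge1$, and $E\le g\le t^2\psi''\le3E$ on $(0,1/2]$. So (3) is of exponential type with $a_1=1$ and $a_2=3$. In the same way, (2) with fixed $p$ is of exponential type with $a_1=p$ and $a_2=2p$.

Unless stated otherwise, the constants in $O$, $\Omega$, $\Theta$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\psi$ and $K$.

### 3.2. Properties

We use two results from [1].

**Lemma 3.3** ([1]). *Let $\psi$ be eligible and $\Psi(v)>0$. Then $G\ge\psi'(\varrho(\Psi(v)))$. Moreover, the default step is feasible and decreases $\Psi$ by at least $\delta^2/\psi''(\rho(2\delta))$.*

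If $\psi''\ge1$, then strong convexity gives $\psi\le(\psi')^2/2$. Therefore

$$\delta\ge\sqrt{\Psi/2}. \tag{7}$$

In particular, $\delta\ge1/2$ during the inner loop.

**Lemma 3.4.** *Let $\psi$ be of exponential type, and let $0<t\le t'\le1/2$.*

*(i) We have $e^{a_1(1/t-1/t')}\le g(t)/g(t')\le e^{a_2(1/t-1/t')}$.*

*(ii) We have $\psi(t)\asymp t^2g(t)$. Consequently $\log\psi(t)\lesssim1/t$, and $\log\psi(t)\gtrsim 1/t$ for small $t$.*

*(iii) For $\delta\ge1/2$, we have $\psi''(\rho(2\delta))\lesssim\delta\log^2(8+\delta)$.*

*Proof.* By (6), the derivative of $u\mapsto\log g(1/u)$ lies in $[a_1,a_2]$ for $u\ge2$. This gives (i).

For (ii), put $u=1/t$ and write

$$\psi(t)=\psi(1/2)+\int_2^u g(1/z)\,z^{-2}\,dz .$$

By (i) and $u/z\le1+u-z$, the integral is at most $t^2g(t)\int_0^\infty(1+w)^2e^{-a_1w}dw$. Part (i) also gives $t^2g(t)\gtrsim1$, so $\psi(t)\lesssim t^2g(t)$. If $u\ge3$, the interval $[u-1,u]$ contributes at least $e^{-a_2}t^2g(t)$ to the integral. For $2\le u\le3$, the lower bound follows by continuity. The bounds on $\log\psi$ now follow from (i).

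For (iii), let $t=\rho(2\delta)$, so that $g(t)=4\delta$. If $t\ge1/2$, then $\psi''(t)\le\psi''(1/2)$. Otherwise (i) gives $1/t\lesssim\log(8+\delta)$, and (6) gives the claim. $\square$

**Lemma 3.5.** *Let $\psi$ be eligible and let the step $\alpha$ be feasible. Then $v_{+,i}\le\max\{v_i,1\}$ for every $i$ with $v_i\ge1$ or $\alpha\psi''(v_i)\le2$. In particular, the default step does not increase $\Gamma$.*

*Proof.* By (5) and the inequality of arithmetic and geometric means,

$$v_{+,i}\le v_i+\tfrac12\alpha g(v_i). \tag{8}$$

If $v_i\ge1$, then $g(v_i)\le0$. If $v_i<1$, then $g(v_i)\le\psi''(v_i)(1-v_i)$, because $\psi''$ decreases. This proves the first claim. Finally, $g(v_i)\le2\delta$ implies $v_i\ge\rho(2\delta)$, so the default step satisfies $\alpha\psi''(v_i)\le1$ for all $i$. $\square$

For eligible $\psi$ and $t\ge1$, we have $\psi(t)\le\frac12\psi''(1)(t-1)^2$. Hence $\Gamma(v)\le Kn$ implies

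$$\sum_{v_i\ge1/8}\psi(v_i)\le C_1n,\qquad\text{where } C_1=\psi(1/8)+\tfrac12K\psi''(1). \tag{9}$$

For a kernel of exponential type, the value $\Psi_0$ at an $\omega$-start therefore satisfies

$$\log\Psi_0\le\log n+O(1/\omega). \tag{10}$$

## 4. Analysis of the inner loop

**Theorem 4.1.** *Let $\psi$ be of exponential type. There is $\omega_0>0$, depending only on $\psi$ and $K$, such that the following holds for $n\ge4$, $1\le\tau\le Kn$ and $\omega\le\min\{\omega_0,n^{-4}\}$. Over all problems with $n$ variables and all $\omega$-starts, the largest number of iterations of the inner loop is*

*(a) $\Theta(\sqrt n/\omega)$ for (D);*

*(b) $\Theta\big(1/(\omega\log(1/\omega))\big)$ for (S), and at least of this order for (E);*

*(c) $\Theta(n\log(1/\omega))$ for (N).*

*Moreover, there is an $\omega$-start from which every sequence of feasible steps needs at least $\lfloor n/4\rfloor$ iterations.*

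Steps 1–3 prove the upper bounds, and Steps 4–7 prove the lower bounds. Step 8 compares these bounds with those for the kernel (1).

### Step 1. Upper bound for the default step

The bound (7) is weak when $\Psi$ is large because of the small coordinates of $v$. By Lemma 3.5 and (9), this is the only way in which $\Psi$ can be much larger than $n$ during the loop.

**Proposition 4.2.** *Let $\psi$ be of exponential type. Suppose that all iterates satisfy $\Gamma\le Kn$, and that each step decreases $\Psi$ at least as much as the default step would. Then an inner loop with initial value $\Psi_0>\tau$ ends within*

$$O\big(\sqrt n\,(\log\Psi_0+\log^2n)\big)$$

*iterations. In particular, (D) and (S) need $O(\sqrt n\,(1/\omega+\log^2n))$ iterations from any $\omega$-start.*

*Proof.* By Lemmas 3.3 and 3.4(iii), each step decreases $\Psi$ by $\Omega(\delta/\log^2(8+\delta))$. The function $\delta/\log^2(8+\delta)$ is increasing. Put $C_0=\max\{2C_1,16\}$.

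Suppose first that $\Psi>C_0n$. Let $I$ be the set of indices with $v_i<1/8$ and $\psi(v_i)\ge\Psi/(4n)$. By (9), $\sum_{i\in I}\psi(v_i)\ge\Psi/4$. For $i\in I$, Lemma 3.4(ii) gives $1/v_i\gtrsim\log(\Psi/n)$, and hence $g(v_i)\gtrsim\psi(v_i)\log^2(\Psi/n)$. Thus

$$2\delta\ge\frac1{\sqrt n}\sum_{i\in I}g(v_i)\gtrsim\frac{\Psi}{\sqrt n}\log^2\frac\Psi n .$$

The decrease of $\Psi$ is therefore at least of order

$$\frac{\Psi}{\sqrt n}\left(\frac{\log(\Psi/n)}{\log\Psi}\right)^2 .$$

For an integer $j\ge2$, the number of such iterates with $e^j\le\Psi/n<e^{j+1}$ is then $O(\sqrt n\,(1+j^{-2}\log^2n))$. Summing over $j\le\log\Psi_0$ gives the stated order.

Once $\Psi\le C_0n$, inequality (7) gives a decrease of $\Omega(\sqrt\Psi/\log^2n)$. Each step then lowers $\sqrt\Psi$ by $\Omega(1/\log^2n)$, so $O(\sqrt n\log^2n)$ further steps suffice.

By Lemma 3.5, both (D) and (S) satisfy the hypotheses. The last assertion follows from (10). $\square$

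### Step 2. Upper bound for the safeguarded line search

**Lemma 4.3.** *Let $\psi$ be of exponential type. There is a constant $t_0>0$ with the following property. If $\Gamma(v)\le Kn$, $\Psi(v)\ge n$ and $t=v_{\min}\le t_0$, then the step $\alpha=t^{3/2}/G$ is feasible, does not increase $\Gamma$, and gives*

$$\Psi(v_+)\le O(n\sqrt t\,)\,\Psi(v)+C_1n .$$

*Proof.* Choose $t_0\le1/4$ with $t_0^{3/2}\psi''(1/2)\le2g(1/2)$. All entries of $\alpha d_x$ and $\alpha d_s$ are at most $t^{3/2}\le t/2$ in absolute value. So the step is feasible, and $|v_{+,i}-v_i|\le t/2\le1/8$.

Coordinates with $v_i\le1/2$ therefore stay below $1$. Since $G\ge g(1/2)$, Lemma 3.5 applies to all other coordinates. Hence $\Gamma$ does not increase.

Next, $|\psi'(u)|\le\psi''(1/2)|u-1|$ for $u\ge1/2$. Together with Lemma 3.4(ii), this gives

$$t^2G\le\sum_{v_i\le1/2}v_i^2g(v_i)+O(\sqrt n)\lesssim\Psi(v). \tag{11}$$

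By (9) and (11), it suffices to show that $\psi(v_{+,i})\lesssim t^{5/2}G$ whenever $v_{+,i}<1/8$. Fix such an index and write $u=v_i\le1/4$ and $u_+=v_{+,i}$. By (5),

$$\frac{u_+^2}{u^2}\ge1+\xi-\zeta,\qquad \xi=\frac{\alpha g(u)}{u}\in[0,1],\qquad \zeta=\frac{t^3}{2u^2}\in[0,\tfrac12].$$

In these ranges $(1+\xi-\zeta)^{-1/2}\le1-\xi/4+\zeta$. Therefore

$$\frac1{u_+}\le\frac1u-\frac{\alpha g(u)}{4u^2}+\frac12,$$

and Lemma 3.4(i) yields

$$g(u_+)\le e^{a_2/2}\,g(u)\exp\left(-\frac{a_1\alpha\, g(u)}{4u^2}\right). \tag{12}$$

Suppose that $u\le2t$. Since $we^{-kw}\le1/k$ for $w,k>0$, inequality (12) gives $g(u_+)\lesssim u^2/\alpha\lesssim\sqrt t\,G$. As $u_+\le3t$, Lemma 3.4(ii) gives $\psi(u_+)\lesssim t^{5/2}G$.

If instead $u>2t$, then

$$\psi(u_+)\lesssim g(u_+)\lesssim g(u)\le e^{-a_1/(2t)}g(t)\lesssim t^{5/2}G. \qquad\square$$

**Proposition 4.4.** *Let $\psi$ be of exponential type. From any $\omega$-start, (S) needs*

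$$O\left(\frac1{\omega\log(1/\omega)}+n^{7/2}\right)$$

*iterations.*

*Proof.* Put $\ell=\log\Psi$, and suppose that $\ell\ge C_2n^3$ for a large constant $C_2$. By (9), we have $v_{\min}<1/8$ and $n\psi(v_{\min})\ge\Psi/2$. Hence $v_{\min}\lesssim1/\ell$ by Lemma 3.4(ii). Since $n\le\ell^{1/3}$, Lemma 4.3 shows that the step (S) gives

$$\frac{\Psi(v_+)}{\Psi(v)}\le O(\ell^{-1/6})\le\ell^{-1/7},$$

provided that $C_2$ is large enough. So each such step lowers $\ell$ by at least $\frac17\log\ell$.

If this phase occurs at all, then (10) shows that initially $\ell\le L$ for some $L\asymp1/\omega$. The phase has $O(L/\log L)$ steps with $\ell\ge\sqrt L$, and $O(\sqrt L)$ other steps. After it, Proposition 4.2 bounds the remaining steps by $O(n^{7/2})$. $\square$

### Step 3. A polynomial bound for every eligible kernel

For eligible $\psi$, define

$$M=\max\left\{\frac43,\frac{2\psi''(1/2)}{g(1/2)}\right\},\qquad \beta=\frac1{2M}\min\left\{1,\frac{\psi'(\varrho(1))}{g(1/2)}\right\}. \tag{13}$$

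We keep the direction (4), but measure progress by the logarithmic barrier

$$\Phi(v)=\sum_{i=1}^n(v_i^2-1-2\log v_i)\ge0.$$

**Proposition 4.5.** *Let $\psi$ be eligible. While $\Psi(v)\ge1$, the step (N) is feasible and decreases $\Phi$ by at least $\beta^2$. Hence (N) needs at most $\beta^{-2}n\,(K+2\log(1/\omega))$ iterations from any $\omega$-start.*

*Proof.* Put $t=\min\{v_{\min},1/2\}$. We first show that

$$|\psi'(u)|\le M\,t\,g(t)\,|u-1/u|\qquad\text{for all }u\ge t. \tag{14}$$

The function $ug(u)$ decreases on $(0,1)$, because $u\psi''+\psi'>0$ there. For $u\le1/2$, (14) follows from $g(u)\le tg(t)/u$ and $1/u\le\frac43(1/u-u)$. For $u\ge1/2$, it follows from

$$|\psi'(u)|\le\psi''(1/2)\,|u-1|\le\psi''(1/2)\,|u-1/u|$$

and $tg(t)\ge g(1/2)/2$.

If $v_{\min}\le1/2$, then $G\ge g(t)$. Otherwise $g(t)=g(1/2)$, and $G\ge\psi'(\varrho(1))$ by Lemma 3.3. In both cases $G\ge2\beta Mg(t)$. Since $\psi'(u)$ and $u-1/u$ have the same sign, (14) gives

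$$\sum_i(v_i-1/v_i)\,\psi'(v_i)\ge\frac{G^2}{Mtg(t)}\ge\frac{2\beta G}{t}.$$

For $\alpha=\beta t/G$, the entries of $\alpha d_x/v$ and $\alpha d_s/v$ lie in $[-\frac12,\frac12]$, so the step is feasible. On this interval $-\log(1+w)\le-w+w^2$. Using (5) and $d_x^Td_s=0$, we obtain

$$\Phi(v_+)-\Phi(v)\le-\alpha\sum_i(v_i-1/v_i)\,\psi'(v_i)+\frac{\alpha^2G^2}{t^2}\le-\beta^2 .$$

Finally, $\Phi\le Kn+2n\log(1/\omega)$ at an $\omega$-start. $\square$

### Step 4. A test problem

All lower bounds use $\mu=1$ and the problem

$$\min\Big\{\sum_{j=1}^nx_j:\ x_{2i-1}-x_{2i}=0\ \ (1\le i\le m),\ x\ge0\Big\},\qquad m=\lfloor n/4\rfloor. \tag{15}$$

The dual slacks are $s_{2i-1}=1-y_i$, $s_{2i}=1+y_i$, and $s_j=1$ for $j>2m$. We always start with $x_j=1$ for $j>2m$, and these variables never move. All our starting points have $\omega\le v_i\le1$, with at least half of the $v_i$ equal to $1$. They are therefore $\omega$-starts.

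System (4) splits into $m$ independent blocks. We describe a block by the common value $\sigma>0$ of its two primal variables and by its dual variable $y\in(-1,1)$. Within a block, write

$$v_1^2=\sigma(1-y),\qquad v_2^2=\sigma(1+y),\qquad r_k=g(v_k)/v_k\quad(k=1,2).$$

Solving (4) gives

$$\frac{\Delta\sigma}{\sigma}=\frac{(1-y)r_1+(1+y)r_2}{2},\qquad \Delta y=-\frac{(1-y^2)(r_1-r_2)}2. \tag{16}$$

A block with $(\sigma,y)=(1,0)$ is called *centered*. It contributes nothing to $\Psi$ and does not move.

### Step 5. A quantity that exact line search cannot increase

Suppose that all blocks but one are centered. If the remaining block has $y\ne0$ and $v_1,v_2<1$, then $r_1$ and $r_2$ are positive and distinct. In this case define

$$Y=|y|,\qquad \lambda=\frac{\min\{r_1,r_2\}}{|r_1-r_2|},\qquad z=\lambda-Y,\qquad \kappa=1+2\lambda-Y=1+Y+2z .$$

The following identities hold for every kernel function.

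**Lemma 4.6.** *Let $y\ne0$, and let $\alpha>0$ be a feasible step at which $\Psi$ is stationary along the direction. Suppose that $v_1,v_2<1$ both before and after the step. Then $yy_+<0$, and*

$$\frac{\sigma_+}{\sigma}=\frac{\kappa\,\kappa_+}{1-Y^2},\qquad z_+=-\frac{1-Y}{\kappa}\,z .$$

*In particular, $|z_+|\le|z|$.*

*Proof.* By symmetry we may assume that $y>0$. Then $r_1>r_2$ and

$$(1-y)r_1+(1+y)r_2=\kappa\,|r_1-r_2|. \tag{17}$$

By (16), the direction is a positive multiple of $(\sigma\kappa,\,-(1-Y^2))$. The partial derivatives of $\Psi$ are

$$\partial_\sigma\Psi=-\tfrac12\big((1-y)r_1+(1+y)r_2\big),\qquad \partial_y\Psi=\tfrac12\sigma(r_1-r_2).$$

Stationarity at the new point therefore means that

$$\sigma\kappa\,\big((1-y_+)r_1^++(1+y_+)r_2^+\big)=\sigma_+(1-Y^2)(r_2^+-r_1^+).$$

The left side is positive, so $r_2^+>r_1^+$ and $y_+<0$. By symmetry, (17) also holds at the new point. Substituting it gives the first identity.

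Since the new point lies on the search line, we also have

$$\frac{\sigma_+}{\sigma}=1+\frac{\kappa\,(Y+Y_+)}{1-Y^2}.$$

Comparing the two expressions gives $\kappa_+=(1-Y^2)/\kappa+Y+Y_+$. Hence

$$2z_+=\kappa_+-1-Y_+=(1-Y)\,\frac{1+Y-\kappa}{\kappa}=-\frac{2(1-Y)z}{\kappa}.$$

The last assertion follows from $\kappa>1-Y$. $\square$

### Step 6. Lower bounds for steep kernels

The next proposition needs only a lower bound on the steepness of the barrier, and its constants are absolute.

**Proposition 4.7.** *Let $\psi$ be any kernel function, and let $q\ge30$. Suppose that*

$$t\psi''(t)\ge q\,g(t)\quad(0<t\le5\omega),\qquad \psi(5\omega)>\tau. \tag{18}$$

*For each of the following statements, problem (15) has an $\omega$-start from which it holds.*

*(i) The step (D) needs at least $q\sqrt n$ iterations.*

*(ii) The steps (E) and (S) need at least $q/(9\log(1+q))$ iterations.*

*(iii) Every sequence of feasible steps needs at least $\min\{m,\lfloor q/(6\log q)\rfloor\}$ iterations.*

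*Proof.* The loop cannot end while $v_{\min}\le5\omega$. Integrating (18) gives

$$\frac{g(t')/t'}{g(t)/t}\le\frac{g(t')}{g(t)}\le\Big(\frac t{t'}\Big)^q,\qquad 0<t\le t'\le5\omega. \tag{19}$$

(i) Start every block at $(\sigma,y)=(\omega^2,0)$. By (16), the first $2m$ coordinates of $v$ keep a common value $t$, and $2\delta=\sqrt{2m}\,g(t)$ while $t<1$. If $t\le2\omega$, then $\rho(2\delta)\le t$, and (18) gives $\psi''(\rho(2\delta))\ge4q\delta/t$. By (8),

$$t_+-t\le\frac{t\,g(t)}{8q\delta}\le\frac{\omega}{2q\sqrt{2m}}.$$

Passing $2\omega$ therefore takes at least $2q\sqrt{2m}\ge q\sqrt n$ steps.

(ii) Take any $\eta$ with $\log(1+q)/q\le\eta\le1/8$. This range is nonempty for $q\ge30$. Start one block at

$$(\sigma,y)=\big(\omega^2/(1-\eta),\ \eta\big), \tag{20}$$

and let the other blocks be centered. We show that at least $1/(9\eta)$ steps are needed.

If $y\ne0$ and $v_1,v_2\le5\omega$, then (19) shows that the ratio of the larger $r_k$ to the smaller is at least $((1+Y)/(1-Y))^{q/2}\ge e^{qY}$. Consequently,

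$$Y\ge\eta\quad\Longrightarrow\quad\lambda\le\frac1{e^{q\eta}-1}\le\frac1q\le\eta. \tag{21}$$

We claim that $|z|\le\eta$ and $0<Y\le2\eta$ hold up to and including the first iterate with $\sigma>4\omega^2$. By (21), they hold initially.

Suppose that they hold at an iterate with $\sigma\le4\omega^2$. Then $\kappa\le1+4\eta$. The feasible part of the search line ends when $|y|$ reaches $1$. Along it, the primal value is below

$$\sigma\Big(1+\frac{\kappa}{1-Y}\Big)\le3\sigma .$$

So $v_1,v_2<5\omega$ on the entire feasible segment, and (E) and (S) coincide. The function $\Psi$ decreases at the beginning of the segment and tends to infinity at its end. Every minimizer is therefore stationary.

Lemma 4.6 now gives $Y_+>0$ and $|z_+|\le\eta$. By (21), either $Y_+<\eta$ or $Y_+=\lambda_+-z_+\le2\eta$. This proves the claim. Lemma 4.6 also gives

$$\frac{\sigma_+}{\sigma}\le\frac{(1+4\eta)^2}{1-4\eta^2}\le e^{9\eta}.$$

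Before the loop ends, $\sigma$ must grow from at most $\frac87\omega^2$ to more than $4\omega^2$. This takes at least $1/(9\eta)$ steps. The choice $\eta=\log(1+q)/q$ proves (ii).

(iii) Let $N$ be the stated minimum, and put $h=4\log q/q$. Then $Nh\le\log2$. Choose $N$ blocks and number them $0,\dots,N-1$. Start block $i$ with

$$y=3/5,\qquad v_1=\omega e^{ih},\qquad v_2=2\omega e^{ih},$$

and let the other blocks be centered.

Call one of the chosen blocks *intact* if each of $\log\sigma$, $\log(1-y)$ and $\log(1+y)$ is within $h/4$ of its initial value. Then $\log v_1$ and $\log v_2$ are also within $h/4$ of their initial values. An intact block satisfies

$$\sqrt2\,v_1\le v_2\le4\omega,\qquad 1-y\ge1/3,\qquad 0<r_2\le r_1/2,$$

where the last inequality uses (19).

We claim that blocks $k,\dots,N-1$ are intact after $k$ steps. Assume that this holds up to $k$, and consider the next step. In block $k$, (16) gives

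$$\frac{\Delta y}{1+y}=-\frac{(1-y)(r_1-r_2)}2\le-\frac{r_1}{12}.$$

Feasibility thus forces $\alpha r_1^{(k)}<12$, where the superscript names the block.

For $i>k$, we have $v_1^{(i)}/v_1^{(k)}\ge e^{(i-k)h/2}$. By (19),

$$\alpha r_1^{(i)}\le12\,e^{-q(i-k)h/2}=12\,q^{-2(i-k)} .$$

By (16), the relative changes of $\sigma$, $1-y$ and $1+y$ in block $i$ are at most $\alpha r_1^{(i)}$ in absolute value. Their logarithms therefore change by at most $24q^{-2(i-k)}$. Summed over all steps so far, the change is at most $24/(q^2-1)\le h/4$. This proves the claim.

After $N-1$ steps one block is still intact, so the loop has not ended. $\square$

### Step 7. Proof of Theorem 4.1

The upper bounds follow from Propositions 4.2, 4.4 and 4.5, because $n\le\omega^{-1/4}$.

For the lower bounds, put $q=a_1/(5\omega)$. By (6) and Lemma 3.4(ii), if $\omega_0$ is small enough, then (18) holds, $q\ge30$, and $q/(6\log q)\ge n$. Proposition 4.7 now gives the lower bounds in (a) and (b), and the final assertion.

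It remains to prove the lower bound in (c). Put $a=\log(1+\beta/\sqrt2)$, and start the blocks at

$$y_i=0,\qquad \log\sigma_i=2\log\omega+ia/m\qquad(0\le i<m).$$

All $y_i$ remain zero. Write $t_i=\sqrt{\sigma_i}$ and $t=\min_it_i$. While all $t_i\le1/2$, the step (N) increases $\log\sigma_i$ by

$$\log\left(1+\frac\beta{\sqrt2}\cdot\frac t{t_i}\cdot\frac{g(t_i)}{\big(\sum_jg(t_j)^2\big)^{1/2}}\right). \tag{22}$$

We compare this with a model process that adds $a$ to the smallest of the $m$ numbers and leaves the others unchanged. After $k$ steps, the model values are $2\log\omega+(k+i)a/m$, $0\le i<m$, in some order. Set

$$T=\left\lfloor\frac{m\log(1/\omega)}{2a}\right\rfloor,\qquad \nu=\exp\left(-\frac{a\,a_1}{4m\sqrt\omega}\right).$$

Since $m\le\omega^{-1/4}$, we have $Tm\nu\le a/(4m)$ for small $\omega_0$.

We claim that after $k\le T$ steps, each $\log\sigma_i$ is within $km\nu$ of its model value. Suppose that this holds for $k$. For small $\omega_0$ it implies that all $t_i\le\sqrt\omega$. It also implies that the lowest block is the same as in the model, and that $t_i/t\ge e^{a/(4m)}$ for the other blocks.

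By (6), $u\psi''(u)\ge(a_1/\sqrt\omega)\,g(u)$ on $(0,\sqrt\omega]$. Integrating as in (19) gives $g(t_i)\le\nu g(t)$ for the other blocks. Their increments (22) lie in $[0,\nu]$, and the increment of the lowest block lies in $[a-m\nu,a]$. The claim follows by induction.

For small $\omega_0$, we have $\psi(\sqrt\omega)>Kn\ge\tau$. So the loop lasts more than $T=\Omega(n\log(1/\omega))$ steps. $\square$

**Corollary 4.8.** *For the kernel (3) and the fixed problem*

$$\min\{x_1+x_2+x_3+x_4:\ x_1=x_2,\ x\ge0\},$$

*there are rational $2^{-k}$-starts of bit length $O(k)$ from which exact line search needs $\Omega(2^k/k)$ inner iterations, as $k\to\infty$.*

*Proof.* Take $\omega=2^{-k}$ and $q=1/(5\omega)$. In (20), let $\eta$ be the smallest integer power of $2$ that is at least $\log(1+q)/q$. The proof of Proposition 4.7(ii) gives at least $1/(9\eta)$ iterations. $\square$

### Step 8. Comparison with a power barrier

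**Theorem 4.9.** *For the kernel (1) with $p\ge2$, the default step needs*

$$O\big(p\,n^{(p+1)/(2p)}\log(1/\omega)\big)$$

*iterations from any $\omega$-start. The constant depends only on $K$.*

*Proof.* The kernel is eligible [1], and $\psi_p''\ge1$. By Lemma 3.5, $\Gamma\le Kn$ throughout. Put $\gamma=(p+1)/(2p)$ and $D=2K+6$.

For $t=\rho(2\delta)$, we have $t^{-p}=4\delta+t\le6\delta$. Hence $\psi_p''(t)\le2p\,t^{-p-1}\le30p\,\delta^{1+1/p}$. By Lemma 3.3, each step decreases $\Psi$ by at least

$$\delta^{1-1/p}/(30p). \tag{23}$$

We have $\psi_p(u)\le1+(u-1)^2$ for $u\ge1$, and $\psi_p(u)\le u^{1-p}/(p-1)$ for $u<1$. In particular, $\Psi_0\le Dn\,\omega^{-p}$.

Suppose that $\Psi\ge Dn$. Let $I$ be the set of indices with $v_i<1$ and $\psi_p(v_i)\ge2$. The other indices contribute at most $(K+3)n\le\Psi/2$. For $i\in I$, we have $v_i^{-p}\ge2$, so $g(v_i)\ge v_i^{-p}/2$. Hölder's inequality gives

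$$\frac{(p-1)\Psi}2\le\sum_{i\in I}v_i^{1-p}\le n^\gamma\Big(\sum_{i\in I}v_i^{-2p}\Big)^{\frac{p-1}{2p}}\le n^\gamma(4\delta)^{1-1/p}.$$

So (23) is at least $\Psi/(480n^\gamma)$, and $\Psi$ falls below $Dn$ within $O(pn^\gamma\log(1/\omega))$ steps.

After that, (7) shows that (23) is at least $\Psi^{1-\gamma}/(60p)$. By concavity, each step lowers $\Psi^\gamma$ by at least $1/(120p)$. Thus $O(pn^\gamma)$ further steps suffice. $\square$

**Corollary 4.10.** *Let $\omega=n^{-2}$, and let $n$ be sufficiently large. For the kernel (1) with $p=\log n$, the default step needs $O(\sqrt n\log^2n)$ iterations from every $\omega$-start. For the kernel (3), and for the kernel (2) with any $p\ge1$, possibly depending on $n$, some $\omega$-start requires at least $\lfloor n/4\rfloor$ iterations for every sequence of feasible steps.*

*Proof.* The first assertion is a case of Theorem 4.9. The kernels (2) and (3) all satisfy $t^2\psi''\ge g$ on $(0,1)$. On this interval, the kernel (2) also increases with $p$. Lemma 3.4(ii), applied to (3) and to (2) with $p=1$, therefore shows that (18) holds with $q=n^2/5$ for large $n$, uniformly in $p$. Now apply Proposition 4.7(iii). $\square$

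## 5. Conclusion

For kernels of exponential type, including the kernel of Li and Qian, we found the worst-case cost of centering an $\omega$-start under three step sizes, for small $\omega\le n^{-4}$. The default step is much faster than the standard estimate suggests. Still, both it and exact line search can take exponentially many iterations in the bit length of the starting point. The normalized step is polynomial for every fixed eligible kernel. In the worst case, no step sizes let an exponential kernel match the power kernel (1) with $p=\log n$ at $\omega=n^{-2}$.

Three questions remain open. Our upper bound for exact line search uses the safeguard, and we have not proved it for (E). A factor $\log(1/\omega)$ separates the bound for (N) from the lower bound for arbitrary step sizes. Finally, (N) is only shown to decrease the logarithmic barrier, and we do not know whether a polynomial bound is possible for (3) when every step must decrease $\Psi$.
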